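# Hebbian Soft Winner-Take-All Networks Attain Optimal Robustness and Deflect Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftHebb is an unsupervised Hebbian rule for soft winner-take-all (WTA) networks. In experiments it resists adversarial attacks without any defence, and the attacks that do succeed look like objects of another class. Here we prove both phenomena, for Euclidean attacks and arbitrary bounded input distributions. The benchmark is an *observer*: any classifier, however deep, that sees the input through $q$ linear filters at precision $\varepsilon$. A SoftHebb layer is trained once without labels, and each neuron is then given its most frequent clean label. For every task that some observer solves with robust radius $r$, the network is robust at radius $r-\varepsilon$ on all but an $\varepsilon$ fraction of inputs. A successful attack of size $t$ ends within $t-r+\varepsilon$ of a point that the observer assigns to the new class. If $t$ is close to $r$, the observer sees an even blend of two real examples. These statements hold at every stable equilibrium of the weight rule, and hence from almost every initialization. They hold at all but a bounded number of settings on an explicit ladder of temperatures and widths, which does not depend on the input dimension. We show that the exceptions cannot be removed. With imprinted initial weights and bias plasticity, polynomially many neurons and examples in $q$ suffice for fixed $\varepsilon$.

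## 1 Introduction

Small perturbations that a person would ignore can change the decisions of artificial neural networks. The standard remedy is to train against the attack (Madry et al., 2018), which needs labels, a chosen attack radius and repeated backward passes. Biological learning presumably has no such procedure. We ask whether a local, label-free plasticity rule can produce robustness on its own, and how much.

**Fragility of backpropagation.** Ordinary supervised training can fail even on simple data. On $n$ nearly orthogonal clusters, gradient flow drives two-layer ReLU networks to solutions that break under perturbations of relative size $O(1/\sqrt n)$, although a constant radius is attainable (Frei et al., 2023).

**Hebbian WTA and deflection.** Building on Nessler et al. (2013), Moraitis et al. (2021) introduced SoftHebb and related it to Bayesian mixture models. Their most surprising findings were empirical. The trained layer was far more robust than a backpropagation network. It also tended to *deflect* attacks in the sense of Qin et al. (2020): the attacker had to draw an object of the target class, and produced interpolations between classes along the way. Krotov and Hopfield (2018) reported related behaviour in dense associative memories. SoftHebb was later scaled to deep networks (Journé et al., 2023), but to our knowledge these findings have had no proof.

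**Limits of existing theory.** Min and Vidal (2024, 2025) obtain near-optimal robustness without adversarial training, using supervised polynomial-ReLU networks on Gaussian clusters with orthonormal centres. Nearest-neighbour and kernel rules become optimally robust on separated classes (Bhattacharjee and Chaudhuri, 2020), but that guarantee is a large-sample limit and gives no dimension-free size. Li and Telgarsky (2023) treat general distributions, with adversarial training. Certificates for prototype classifiers (Voráček and Hein, 2022) measure the radius of given prototypes, and leave open what radius learning delivers. Global convergence of over-parameterized gradient EM (Zhou et al., 2025) concerns separated Gaussian mixtures and clean data.

The difficulty is that, in high dimension, an input is typically far from *every* learned prototype. An attacker might use this large residual to reach a distant neuron cheaply. An attacker might also aim at one rare, wrongly labelled neuron, which no guarantee on average loss excludes.

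**Our contributions.** We rule out both attacks, with no mixture model or other structural assumption on the inputs. Our main result, Theorem 2.8, says that one label-free layer matches the robust radius of every observer on every task that the observer solves. It also gives deflection and interpolation a quantitative form. For clustered data it yields the optimal radius for any arrangement of the centres (Corollary 2.10). The same analysis gives a distribution-free version of the cross-entropy claim of Moraitis et al. (Theorem 2.11).

The proofs borrow four classical ideas: the critical temperature of deterministic annealing (Rose et al., 1990), the optimality condition for mixture likelihoods (Lindsay, 1983), the approximation of centroids by small samples (Inaba et al., 1994), and the energy-increment argument behind regularity lemmas (Lovász and Szegedy, 2007).

## 2 Theoretical Results

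**Overview of the derivation.** We first show that plasticity makes every live neuron respond only to inputs that look like its prototype. This excludes wrongly labelled neurons. We then consider settings at which a much larger codebook would barely reduce the quantization error. At such a setting, an input's residual is almost uncorrelated with the direction to *any* other prototype, so the attacker must pay for the distance between prototypes. A telescoping sum shows that almost all settings are of this kind. The proofs are in the Methods section.

Throughout, $|\cdot|$ is the Euclidean norm. We fix $0<\varepsilon\le 1/2$ and an integer $q\ge1$, and put
$$\tau=2^{-20}\varepsilon^6,\qquad a^2=\tau/1000 .$$

**Definition 2.1 (The inputs).** The input $x$ has an arbitrary law $p$ on the unit ball of $\mathbb R^d$. A *task* is a label $L$ with finitely many values, jointly distributed with $x$. The layer receives the unit vector
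$$\hat x=\big(ax,\ \sqrt{1-a^2|x|^2}\big),$$
which we define for all $|x|\le3$. The extra, tonic coordinate makes cosine similarity track Euclidean distance. Attacks act on $x$ before this encoding.

**Definition 2.2 (The layer and its readouts).** The layer has $K$ neurons, with weights $w_k$, biases $b_k$ and inverse temperature $\beta=B/a^2$. It computes
$$u_k=w_k\cdot\hat x,\qquad y_k=\frac{e^{\beta u_k+b_k}}{\sum_l e^{\beta u_l+b_l}} .$$
The SoftHebb rules of Moraitis et al. (2021) are
$$\Delta w_k=\eta\,y_k(\hat x-u_kw_k),\tag{1}$$
$$\Delta b_k=\eta\,(y_ke^{-b_k}-1).\tag{2}$$

For the analysis, we draw an index $k$ from the distribution $y(x)$, given $(x,L)$. Write $P_k=\mathbb E y_k$ for the usage of neuron $k$, and $\pi_k=e^{b_k}/\sum_le^{b_l}$ for its prior. The neuron is *live* if $P_k\ge\tau\pi_k/2$.

Let $S$ be any set of live neurons with $\mathbb P(k\notin S)\le\tau$, for example all of them. Give each $k\in S$ its most frequent label, $c(k)=\arg\max_\ell\mathbb P(L=\ell\mid k)$.

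- The *winner readout* returns the label of the neuron in $S$ with the largest $u_k$.
- The *linear readout* returns the $\ell$ that maximizes $\sum_{k\in S,\,c(k)=\ell}(P_k/\pi_k)\,y_k$.

Neither readout uses perturbed examples or an attack radius.

**Definition 2.3 (Observers).** A *filter bank* $V$ consists of $q$ vectors $v_i$ with $|v_i|\le1$. Put $\|z\|_V=\max_i|v_i\cdot z|$. An *observer* is a filter bank together with any Borel classifier $f$. It is *$r$-sure* of $(x,L)$ if
$$f(x+\delta+e)=L\quad\text{whenever }|\delta|\le r\text{ and }\|e\|_V\le\varepsilon .$$
We write $\mathrm{err}_r(f)$ for the probability that this fails.

The observer serves both as the competitor and as the judge of deflection, and the network knows nothing about it. Any network of any depth qualifies if it has $q$ first-layer units of norm at most one and tolerates errors $\varepsilon$ in their pre-activations.

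Likewise, any classifier of a $j$-dimensional orthogonal projection is $r$-sure wherever it is correct with robust radius $r+2\varepsilon$. To see this, take for $V$ a $\frac12$-net of the unit sphere of that subspace, so that $q\le5^j$. The case $j=d$ covers all classifiers.

**Definition 2.4 (Settings).** A *setting* is a triple $(n,B,K)$ with $n\ge q$, $B\ge(8/\tau)\log(n/\tau)$ and $K\ge e^B$. Let
$$D(n)=\min_{z_1,\dots,z_n}\mathbb E\min_i|x-z_i|^2$$
be the optimal quantization error. The setting is *quiet* for $p$ if $D(n)-D(K^2)\le\tau/2$.

**Definition 2.5 (Well-trained layers).** A layer is *well trained* at a setting if there are *prototypes* $m_k$ in the unit ball such that:

- **(W1)** $\big|2(1-u_k(x'))/a^2-|x'-m_k|^2\big|\le\tau$ for all $k$ and all $|x'|\le3$.
- **(W2)** $\mathbb P(\|x-m_k\|_V>\varepsilon/2\mid k)\le\tau$ for every live $k$ and every filter bank $V$.
- **(W3)** $\mathbb E|x-m_k|^2\le D(n)+\tau/2$.

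The last two definitions do not involve labels. Note that $D(n)$ need not be small.

### 2.1 Plasticity produces well-trained layers

First fix the biases at zero, as in Journé et al. (2023). The averaged form of rule (1) is
$$\dot w_k=\mathbb E[y_k(\hat x-u_kw_k)],\tag{3}$$
which preserves unit norms. We consider it on the product of unit spheres. An equilibrium is *stable* if the linearization there has no positive eigenvalue.

**Theorem 2.6 (The weight rule).** *Let $n\ge q$, $B=128n/(\varepsilon^2\tau)$ and $K=\lceil2e^{2\beta}\rceil$. For every $d$ and $p$, every stable equilibrium of (3) is well trained, and almost every initialization converges to one. From independent uniform unit weights, the online rule (1) satisfies*
$$\lim_{T\to\infty}\liminf_{\eta\to0}\ \mathbb P\big(\text{the layer is well trained after }\lfloor T/\eta\rfloor\text{ examples}\big)=1 .$$

This width is exponential in $n$. Bias plasticity, together with an initial Hebbian phase without competition, reduces it to a polynomial.

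> **Algorithm 1: SoftHebb with imprinting**
>
> 1. Set each $w_k$ to the normalized sum of $J$ fresh encoded inputs, and set $b_k=-\log K$.
> 2. For any number of fresh inputs up to $e^{2B}/\eta$, apply (1) and (2), renormalizing the weights after each step.
> 3. For $N$ further fresh inputs, apply (2) only.

**Theorem 2.7 (Polynomial size).** *Let $n\ge q$, $B=(8/\tau)\log(n/\tau)$ and $0<\zeta<1$. There are $K,J,N,\eta$, independent of $d$ and $p$, for which Algorithm 1 ends well trained with probability at least $1-\zeta$. It uses at most $(n/\varepsilon)^{O(\varepsilon^{-18})}\zeta^{-4}$ neurons and examples.*

### 2.2 Robustness without a defence. Deflection

**Theorem 2.8 (Main theorem).** *Let the layer be well trained at a quiet setting. Take any task, any $r\in[\varepsilon,1]$ and any observer with $\mathrm{err}_r(f)\le\tau e^{-5B}$. With probability at least $1-\varepsilon$ over $(x,L)$, the following hold for both readouts and for all $|\delta|\le2$ simultaneously.*

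**(a) Robustness.** *If $|\delta|\le r-\varepsilon/2$, the output on $x+\delta$ is $L$.*

**(b) Deflection.** *If the output on $x+\delta$ is $\ell\ne L$, then*
$$\boxed{\ \operatorname{dist}\big(x+\delta,\ \{f=\ell\}\big)\le|\delta|-r+\varepsilon .\ }$$

**(c) Interpolation.** *In case (b), there is a real example $x^*$ of class $\ell$ such that*
$$\Big\|x+\delta-\frac{x+x^*}2\Big\|_V\le\sqrt{|\delta|^2-r^2+\varepsilon^2}+\frac\varepsilon2 .$$

*In addition, the observer gives the label $c(k)$ to every point within distance $r$ of $m_k$, for every $k\in S$.*

Here "real" means that $(x^*,\ell)$ can be chosen in any prescribed set of probability one. The final sentence concerns the strongest attacks. By (W1), an input that drives a neuron close to its maximal activation lies near its prototype, so the observer gives it that neuron's label.

The readouts can be estimated from $O(e^{10B}\log(K/\zeta))$ clean labelled examples, with failure probability $\zeta$. In the setting of Theorem 2.7 this number is again polynomial in $n$.

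**Corollary 2.9 (Every input distribution).** *Form a ladder of settings with $n_1=q$ and $n_{i+1}=K_i^2$, where $(B_i,K_i)$ is obtained from $n_i$ by Theorem 2.6 or by Theorem 2.7. For every $d$ and $p$, at most $2/\tau$ settings on the whole infinite ladder fail to be quiet. At all the others, a layer trained as in those theorems satisfies Theorem 2.8 for all tasks and observers at once.*

A quiet setting therefore occurs among the first $O(\varepsilon^{-6})$, at a width that is independent of the dimension. On the ladder of Theorem 2.6 this width is a tower of exponentials. On the ladder of Theorem 2.7, for fixed $\zeta$, it is at most $(2q)^{C(\varepsilon)}$.

For clustered data in high dimension, no search along the ladder is needed.

**Corollary 2.10 (Clusters).** *Let $x=\mu+\xi$, where $\mu$ takes $n_0$ values and determines $L$. Suppose that $\mathbb E[e^{v\cdot\xi}\mid\mu]\le e^{\sigma^2|v|^2/2}$ for all $v$. Let $2r_*\ge8\varepsilon$ be the least distance between differently labelled centres. If $q\ge n_0^2$, then every setting with $\sigma^2\le\tau/(8\log K)$ is quiet, and Theorem 2.8 applies with $r=r_*-3\varepsilon$.*

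Noise of constant norm spread over $d$ coordinates has $\sigma^2=O(1/d)$. With Theorem 2.7, the condition then holds once $d\ge C(\varepsilon)\log n_0$. If the noise has the same law for all centres, no classifier is robust on all clusters at radius $r_*$, because the two closest differently labelled clusters can be translated onto each other. SoftHebb thus reaches the optimal radius, up to $4\varepsilon$, on the kind of data where ReLU networks lose a factor of order $\sqrt{n_0}$.

### 2.3 Overlapping classes. Cross-entropy without supervision

**Theorem 2.11.** *Let the layer be well trained, and take any task.*

**(a)** *Put $Q(\ell\mid x)=\sum_ky_k(x)\,\mathbb P(L=\ell\mid k)$. Let $Q'$ be any predictor whose log-probabilities are $\Lambda$-Lipschitz in $\|\cdot\|_V$ for some filter bank $V$. Then*
$$\mathbb E[-\log Q(L\mid x)]\le\mathbb E[-\log Q'(L\mid x)]+\Lambda\varepsilon .$$

**(b)** *Suppose also that the setting is quiet, and let $r\in[\varepsilon,1]$. Choose $S$ and $c$ instead to maximize $\mathbb P(k\in S,\ c(k)=L)$, subject to differently labelled prototypes being more than $2r$ apart. Then, for every observer, the robust error of either readout at radius $r-\varepsilon/2$ is at most $\mathrm{err}_r(f)+\varepsilon$.*

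Part (b) applies the adversarial pruning of Yang et al. (2020) to the neurons. It is the only result in which the readout is told the radius.

### 2.4 What cannot be dropped

**Softness.** Theorem 2.6 is false for hard WTA at every width. Place one neuron at the normalized mean input and all the others at its antipode. This is a stable equilibrium at which only one neuron ever wins.

**A growing exponent.** Let $\varepsilon\le1/4$ and $s=\lfloor1/(16\varepsilon^2)\rfloor$. Let $x$ consist of $s$ independent uniform one-hot blocks of length $q$, scaled by $s^{-1/2}$. Each block defines a task of which some observer is $\varepsilon$-sure. If the winner's index predicts every block with error at most $\varepsilon$, Fano's inequality gives $\log K\ge s((1-\varepsilon)\log q-\log2)$. So for large $q$ the width must be $q^{\Omega(1/\varepsilon^2)}$.

**Quietness.** At an exceptional setting, the robust radius can fall to the order of its square.

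**Proposition 2.12.** *Take any setting of Theorem 2.6, and let $4\varepsilon\le R\le1/20$. There is a labelled distribution, with a one-filter observer satisfying $\mathrm{err}_{R-2\varepsilon}(f)=0$, for which (3) has a stable equilibrium with the following property. On at least a third of the inputs, a perturbation of norm $6R^2$ makes both readouts wrong.*

## 3 Methods

### 3.1 Geometry of the encoding

For $|x|,|m|\le3$, the last coordinates of $\hat x$ and $\hat m$ differ by at most $9a^2/\sqrt3$. Hence
$$0\le\frac{2(1-\hat x\cdot\hat m)}{a^2}-|x-m|^2\le27a^2 .\tag{4}$$
In particular, (W1) holds with slack whenever $w_k=\hat m_k$. For $|x|,|m|\le1$ we also have $1-\hat x\cdot\hat m\le2a^2$.

The *cap* $\{\hat m:|m|\le1\}$ consists of the unit vectors whose last coordinate is at least $\sqrt{1-a^2}$. It is closed under normalized nonnegative combinations. For any law $Q$ on the unit ball, $|\mathbb E_Q\hat x|$ lies in $[1-a^2,1]$. Therefore
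$$\mathbb E_Q\hat x/|\mathbb E_Q\hat x|=\hat m,\quad\text{with }|m|\le1\text{ and }|m-\mathbb E_Qx|\le a^2 .\tag{5}$$

Write $\kappa(x,w)=e^{-\beta(1-w\cdot\hat x)}$ and $\kappa_k(x)=\kappa(x,w_k)$, so that $y_k\propto\pi_k\kappa_k$. Under (W1), each $\kappa_k$ varies by a factor of at most $e^{(2+\tau)B}$ on the unit ball. So, on that ball,
$$y_k(x)\le e^{5B}P_k .\tag{6}$$

Finally, fix optimal centres $z_1,\dots,z_n$ for $D(n)$ in the unit ball, and let $z(x)$ be the nearest one to $x$.

### 3.2 Proofs of robustness and deflection

Call a labelled set of neurons $(S,c)$ *$r$-separated* if $|m_j-m_k|>2r$ whenever $c(j)\ne c(k)$.

**Lemma 3.1 (The residual does not help the attacker).** *Let the layer be well trained at a quiet setting, and let $(S,c)$ be any $r$-separated labelled set, with $r\ge\varepsilon$. Outside an event of probability at most $\varepsilon/4$, the following holds whenever $k\in S$. For every $|\delta|\le2$, each readout on $x+\delta$ returns $c(j)$ for some $j\in S$ such that $h=m_j-m_k$ satisfies*
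$$|\delta-h|^2\le|\delta|^2+\varepsilon^2 .\tag{7}$$
*In particular, it returns $c(k)$ if $|\delta|\le r-\varepsilon/2$. This remains true if each coefficient of the linear readout is changed by a factor of at most 2.*

*Proof.* By (W3) and quietness, both $\mathbb E|x-m_k|^2$ and $\mathbb E|x-z(x)|^2$ are at most $D(K^2)+\tau$. We compare them with two codebooks of size at most $K^2$.

*Step 1: directions to other prototypes.* Let
$$g(x,k)=\max_j\,(x-m_k)\cdot(m_j-m_k)\ \ge0 .$$
Consider the codebook of all points $m_k+t(m_j-m_k)$, where $t=\sqrt\tau/2$. Encoding $x$ with the maximizing $j$ gives
$$D(K^2)\le\mathbb E|x-m_k|^2-2t\,\mathbb Eg+4t^2 .$$
So $\mathbb Eg\le2\sqrt\tau$, and by Markov's inequality $\mathbb P(g>\varepsilon^2/4)\le\varepsilon/128$.

*Step 2: nearby neurons have substantial usage.* Consider the codebook of midpoints $(m_k+z_i)/2$. The parallelogram law gives
$$D(K^2)\le D(K^2)+\tau-\tfrac14\mathbb E|m_k-z(x)|^2 .$$
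So $\mathbb P(|m_k-z(x)|>\varepsilon^2/64)\le\varepsilon^2/64$.

Let $\mathcal E$ be the event that $k\in S$, $g\le\varepsilon^2/4$ and $|m_k-z(x)|\le\varepsilon^2/64$. Discard those events $\mathcal E\cap\{z(x)=z_i\}$ whose probability is below $\tau/n$. In total we have removed from $\{k\in S\}$ a probability of at most $\varepsilon/128+\varepsilon^2/64+\tau\le\varepsilon/4$.

For each remaining pair $(x,k)$, the set $I=\{l\in S:|m_l-z(x)|\le\varepsilon^2/64\}$ has $\sum_{l\in I}P_l\ge\tau/n$. Its prototypes lie within $\varepsilon^2/32\le2r$ of $m_k$, so they all carry the label $c(k)$.

*Step 3: the readouts.* Put $x'=x+\delta$. We claim that each readout returns $c(j)$ for some $j\in S$ with
$$|x'-m_j|^2\le|x'-m_k|^2+\varepsilon^2/2 .\tag{8}$$
For the winner readout this follows from (W1).

Up to a common factor, the linear score of a label $\ell$ is $\sum_{j\in S,\,c(j)=\ell}\omega_j\kappa_j(x')$, where $P_j/2\le\omega_j\le2P_j$. For $l\in I$ we have $|x'-m_l|^2\le|x'-m_k|^2+\varepsilon^2/4$. Hence the score of $c(k)$ is at least
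$$\frac\tau{2n}\exp\Big(-\frac B2\big(|x'-m_k|^2+\varepsilon^2/4+\tau\big)\Big).$$
The winning score is at most $2\exp(-\frac B2(|x'-m_j|^2-\tau))$, where $m_j$ is the nearest prototype with the winning label. Since $\log(4n/\tau)\le\tau B$, comparing the two bounds gives (8).

*Step 4: conclusion.* By (8),
$$|\delta-h|^2-|\delta|^2=|x'-m_j|^2-|x'-m_k|^2+2h\cdot(x-m_k)\le\varepsilon^2/2+2g\le\varepsilon^2 .$$
This is (7). It implies $|h|\le2|\delta|+\varepsilon$, so separation forces $c(j)=c(k)$ when $|\delta|\le r-\varepsilon/2$. ∎

**Proof of Theorem 2.8.** Call $(x,L,k)$ *faithful* if the observer is $r$-sure of $(x,L)$ and $\|x-m_k\|_V\le\varepsilon/2$. Taking $e=m_k-x$ in Definition 2.3 shows that, in this case,
$$f\equiv L\ \text{ on the closed ball of radius }r\text{ about }m_k .\tag{9}$$

By (W2) and (6), faithfulness has conditional probability at least $1-2\tau$ given *any* $k\in S$. So the most frequent label is $c(k)=f(m_k)$, and $f$ is constant on that ball. This proves the theorem's last sentence. Balls with different labels are disjoint, so $(S,c)$ is $r$-separated.

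With probability at least $1-3\tau-\varepsilon/4\ge1-\varepsilon$, we have $k\in S$, the triple is faithful, and the conclusion of Lemma 3.1 holds. Then $c(k)=L$, which gives (a).

Suppose the output is $\ell=c(j)\ne L$, with $h$ as in (7). Then $|h|>2r$ and $|\delta|>r-\varepsilon/2$. Faithful triples have positive probability given $j$, so we may choose a real example $x^*$ with $(x^*,\ell,j)$ faithful. Then
$$\|x+h-x^*\|_V\le\|x-m_k\|_V+\|m_j-x^*\|_V\le\varepsilon .$$
The observer is $r$-sure of $(x^*,\ell)$, so $f\equiv\ell$ on the ball of radius $r$ about $x+h$. By (7), $x+\delta$ is within $|\delta|+\varepsilon$ of the centre of this ball. This gives (b).

Inequality (7) also says that $\delta\cdot h\ge(|h|^2-\varepsilon^2)/2$. Hence
$$|\delta-h/2|^2\le|\delta|^2-|h|^2/4+\varepsilon^2/2\le|\delta|^2-r^2+\varepsilon^2 .$$
Now (c) follows from the identity
$$x+\delta-\tfrac12(x+x^*)=(\delta-h/2)+\tfrac12(x+h-x^*) .\qquad∎$$

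*Finitely many labels.* By (6) and Hoeffding's inequality, $O(e^{10B}\log(K/\zeta))$ examples estimate every $P_k$ and every $\mathbb E[y_k\mathbf 1\{L=f(m_k)\}]$ to within $P_k/10$, with probability at least $1-\zeta$. Keep the neurons whose estimated usage is at least $\frac34\tau\pi_k$. They form a valid set $S$, their empirical majority labels are correct, and the linear coefficients are within the tolerance of Lemma 3.1.

**Proof of Corollary 2.9.** The nonnegative differences $D(n_i)-D(n_{i+1})$ sum to at most $D(1)\le1$. So at most $2/\tau$ of them exceed $\tau/2$. ∎

**Proof of Corollary 2.10.** Clearly $D(n)\le\mathbb E|\xi|^2$. Given any $K^2$ centres, let $h_i$ be the $i$-th centre minus $\mu$. The squared distance from $x$ to that centre is $|\xi|^2-(2\xi\cdot h_i-|h_i|^2)$. By Jensen's inequality,
$$\mathbb E\max_i\,(2\xi\cdot h_i-|h_i|^2)\le2\sigma^2\log\sum_i\mathbb E\,e^{(2\xi\cdot h_i-|h_i|^2)/(2\sigma^2)}\le4\sigma^2\log K\le\tau/2 .$$
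So the setting is quiet.

Let $f$ be the nearest-centre classifier, and let $V$ consist of the normalized differences of centres. This observer is $(r_*-3\varepsilon)$-sure whenever $\|\xi\|_V\le\varepsilon$. Since $K\ge e^B\ge q/\tau$, the opposite event has probability at most
$$2q\,e^{-\varepsilon^2/(2\sigma^2)}\le2qK^{-4\varepsilon^2/\tau}\le\tau e^{-5B}.\qquad∎$$

**Proof of Theorem 2.11.** Neurons that are not live have total usage at most $\tau/2$. So (W2) gives $\mathbb P(\|x-m_k\|_V>\varepsilon/2)\le2\tau$, and hence $\mathbb E\|x-m_k\|_V\le\varepsilon$.

(a) Apply Jensen's inequality, Gibbs' inequality and the Lipschitz bound in turn:
$$\mathbb E[-\log Q(L\mid x)]\le\mathbb E[-\log\mathbb P(L\mid k)]\le\mathbb E[-\log Q'(L\mid m_k)]\le\mathbb E[-\log Q'(L\mid x)]+\Lambda\varepsilon .$$

(b) Take the neurons for which $f$ is constant on the closed ball of radius $r$ about $m_k$, and label them by $f(m_k)$. This choice is $r$-separated. By (9), its value is at least $1-\mathrm{err}_r(f)-2\tau$. The maximizer does at least as well, and Lemma 3.1 applies to it. ∎

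### 3.3 Proofs for the plasticity rules

**Proof of Theorem 2.6.** On the product of unit spheres, (3) is the gradient flow of $F/\beta$, where $F=\mathbb E\log\sum_le^{\beta u_l}$. A stable equilibrium is thus a critical point with negative semidefinite Hessian.

*Every neuron has small conditional variance.* Move only $w_k$, along the curve $w_k\cos t+v\sin t$, where $v\perp w_k$ is a unit vector. Stability gives
$$\beta^2\,\mathbb E[y_k(1-y_k)(v\cdot\hat x)^2]\le\beta\,\mathbb E[y_ku_k].$$
Since $y_k\le e^{2\beta}/K\le1/2$, it follows that
$$\mathbb E[u_k\mid k]\ge0,\qquad\mathbb E[(v\cdot\hat x)^2\mid k]\le2/\beta .\tag{10}$$
The equilibrium equation is $\mathbb E[\hat x\mid k]=\mathbb E[u_k\mid k]\,w_k$. So $w_k$ is the normalized conditional mean. By (5), $w_k=\hat m_k$, where $m_k$ is within $a^2$ of $\bar x_k=\mathbb E[x\mid k]$. This gives (W1).

Let $\psi=x-u_km_k$. Then $a\psi$ consists of the first $d$ coordinates of the projection of $\hat x$ orthogonal to $w_k$. By (10), $\mathbb E[(e\cdot\psi)^2\mid k]\le2/B$ for every $|e|\le1$. Also $|x-m_k-\psi|\le2a^2$. Chebyshev's inequality now gives (W2), with slack and for all neurons:
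$$\mathbb P(\|x-m_k\|_V>\varepsilon/2\mid k)\le\mathbb P(\|\psi\|_V>\varepsilon/4\mid k)\le\frac{32q}{B\varepsilon^2}\le\frac\tau4 .$$

Let $\Pi$ be the orthogonal projection onto the span of $z_1,\dots,z_n$. Conditional means minimize squared error, so
$$\mathbb E|x-\bar x_k|^2\le\mathbb E|\Pi(x-m_k)|^2+\mathbb E|x-\Pi x|^2\le4n/B+8a^4+D(n).$$
Replacing $\bar x_k$ by $m_k$ adds at most $a^4$. Thus (W3) holds, even with $\tau/4$ in place of $\tau/2$.

*Convergence.* The inputs are bounded, so $F$ is real-analytic. We use three standard results.

1. Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984).
2. For a smooth diffeomorphism, the points that converge to fixed points having an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).
3. For smooth updates driven by bounded i.i.d. inputs, the constant-step iterates converge in probability, as $\eta\to0$, to the averaged flow on any finite time interval on which that flow exists (Kushner and Yin, 2003).

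The first two, applied to (3) and its time-one map, give convergence to a stable equilibrium from almost every start.

Now keep the prototypes of that equilibrium fixed. The functions $u_k$, $y_k$ and $y_k/P_k$ depend continuously on the weights, uniformly in $x$. Because (W1)–(W3) hold with slack, all weights in a neighbourhood of the equilibrium are well trained, including those slightly off the spheres. The third result then gives the statement about the online rule. ∎

**Proof of Theorem 2.7.** Put $M=e^{2B}$ and
$$J=\lceil2/a^4\rceil,\qquad\theta=\tfrac12M^{-2J},\qquad H=\lfloor2M/a^2\rfloor+1,$$
$$K=H\Big\lceil\frac1\theta\log\frac{2H}{\theta\zeta}\Big\rceil,\qquad N=\Big\lceil\big(8M^2(\log K+6M^2)/\zeta\big)^3\Big\rceil,\qquad\eta=N^{-2/3}.$$
These values satisfy the stated size bound, and $\eta\le1/(2M^2)$.

The weights always lie in the cap. So $w_k=\hat m_k$, (W1) holds, and $1/M\le\kappa_k\le1$ on the unit ball. For the final state, define
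$$Z(x)=\sum_k\pi_k\kappa_k(x),\qquad\varphi(w)=\mathbb E\big[\kappa(x,w)/Z(x)\big].$$
Note that $P_k=\pi_k\varphi(w_k)$.

*Step 1: the prototypes cover all tilted means.* Let $\mathcal M$ be the set of means $\mathbb E_Qx$ of probability laws $Q\le M^2p$. For such a law, the average of $J$ samples from $Q$ lies within $a^2$ of $\mathbb E_Qx$ with probability at least $1/2$, by Chebyshev's inequality. For samples from $p$, the probability is therefore at least $\theta$.

These events are disjoint for means more than $2a^2$ apart. So $\mathcal M$ has a $2a^2$-net with at most $1/\theta$ points. Split the neurons into $H$ equal groups. With probability at least $1-\zeta/2$, every group contains, for every net point, a neuron whose imprinted average is within $a^2$ of that point.

In stage 2, one update moves $w_k$ by at most $2a\eta y_k$, and hence moves $m_k$ by at most $2\eta y_k$. The total movement of all prototypes is at most $2M$. So in at least one group, no prototype moves by more than $a^2$. Using (5), we conclude that every point of $\mathcal M$ ends within $5a^2$ of a prototype.

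*Step 2: the bias rule makes $\varphi(w_k)\le2$ for all $k$.* Put $\nu_k=e^{b_k}$, $A=\sum_k\nu_k$ and $R_k=\kappa_k/\sum_l\nu_l\kappa_l$. Rule (2) reads $\Delta b_k=\eta(R_k-1)$. If $A\in[1,2]$, then $|R_k-1|\le M$, and
$$\sum_k\nu_k\Delta b_k=\eta(1-A),\qquad0\le\Delta A-\sum_k\nu_k\Delta b_k\le2\eta^2M^2 .\tag{11}$$
By induction, $A\in[1,2]$ throughout. At the start of stage 3, every $b_k$ is at least $-\log K-M$.

During stage 3, consider the concave function
$$G(\nu)=\mathbb E\log\sum_k\nu_k\kappa_k-A,\qquad\partial_kG=\mathbb ER_k-1 .$$
Normalizing $\nu$ does not decrease $G$. So its maximum $G^*$ is attained at a probability vector $\nu^*$. The potential
$$\Phi=\sum_k\nu_k^*\log(\nu_k^*/\nu_k)+A-1$$
is nonnegative, and it starts at most $\log K+M+1$. By (11) and concavity, its expected increment given the past satisfies
$$\mathbb E\,\Delta\Phi\le-\eta\,\nabla G\cdot(\nu^*-\nu)+2\eta^2M^2\le-\eta(G^*-G)+2\eta^2M^2 .$$
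By (11) and the convexity of log-sum-exp in $b$,
$$\mathbb E\,\Delta G\ge\eta\sum_k\nu_k(\partial_kG)^2-2\eta^2M^2\ge-2\eta^2M^2 .$$
The first inequality bounds the time average of the gap $G^*-G$. The second transfers that bound to the last iterate:
$$\mathbb E[G^*-G]\le\frac{\log K+M+1}{\eta N}+2\eta M^2+2N\eta^2M^2\le\frac\zeta{8M^2}.$$

Suppose that $\varphi(w_k)>2$ for some $k$. Replace $\pi$ by its mixture with the point mass at $k$, with weight $t=1/(2M^2)$ on the latter. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, this raises $G$ by at least $t-t^2M^2=1/(4M^2)$. By Markov's inequality, such a $k$ exists with probability at most $\zeta/2$. From now on, assume that Steps 1 and 2 succeed.

*Step 3: $\varphi$ is bounded everywhere.* Let $w^*$ maximize $\varphi$ on the unit sphere. Since $\varphi$ is convex, $w^*=\nabla\varphi(w^*)/|\nabla\varphi(w^*)|$. So $w^*$ is the normalized mean of $\hat x$ under the law $Q\propto(\kappa(\cdot,w^*)/Z)\,p$. It therefore lies in the cap, and this implies $Q\le M^2p$.

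By (5) and Step 1, $w^*=\hat m^*$ with $m^*$ within $6a^2$ of some prototype. Then (4) and Step 2 give
$$\varphi(w)\le\Gamma:=2e^{26a^2B}\quad\text{for all unit }w .\tag{12}$$

*Step 4: (W2).* Let $k$ be live, so that $\varphi(w_k)\ge\tau/2$. For $|v|\le1$, put $m'=m_k+\varepsilon v/2$. On the event $v\cdot(x-m_k)>\varepsilon/2$ we have $|x-m'|^2\le|x-m_k|^2-\varepsilon^2/4$. By (4), on this event
$$\kappa_k(x)\le e^{14a^2B-B\varepsilon^2/8}\,\kappa(x,\hat m').$$
Given $k$, the input has density $\kappa_k/(Z\varphi(w_k))$ with respect to $p$. Apply (12) and sum over the $2q$ signed filters:
$$\mathbb P(\|x-m_k\|_V>\varepsilon/2\mid k)\le\frac{8q}\tau\,e^{40a^2B-B\varepsilon^2/8}\le\frac{8q}\tau\,e^{-B\varepsilon^2/10}\le\tau .$$

*Step 5: (W3).* Put $Z'=\frac1n\sum_i\kappa(x,\hat z_i)$. By Jensen's inequality and (12), $\mathbb E\log(Z'/Z)\le\log\Gamma$. By (4),
$$\log Z'\ge-\log n-\tfrac B2\big(|x-z(x)|^2+27a^2\big),$$
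$$\log Z=\sum_ky_k\log\kappa_k-D_{KL}(y\|\pi)\le-\tfrac B2\sum_ky_k|x-m_k|^2 .$$
Together these give
$$\mathbb E|x-m_k|^2\le D(n)+79a^2+\frac{2\log(2n)}B\le D(n)+\frac\tau2 .\qquad∎$$

### 3.4 A fragile equilibrium at an exceptional setting

**Proof of Proposition 2.12.** Put
$$N=\lceil e^{B/8}\rceil,\qquad\lambda=e^{-BR^2/2},\qquad s=R^2/1000,\qquad\rho_\pm=\sqrt{1/4\mp R^2}.$$
Since $BR^2\ge2048/\tau$, we have $\lambda\le s/8$. Also $1/N\le\lambda^5$.

Let the input be uniform on the $2N$ points $x_i^\pm=(\pm R,\rho_\pm e_i)\in\mathbb R^{1+N}$, with labels $\pm$. The observer reads the sign of the first coordinate. With $o=(R,0)$, the relevant squared distances are
$$|x_i^+-o|^2=\tfrac14-R^2,\qquad|x_i^--o|^2=\tfrac14+5R^2,\qquad|x_i^+-x_i^-|^2\ge4R^2,\qquad|x_i^\pm-x_j^-|^2\ge\tfrac12\ \ (i\ne j).$$

Assign a target $t_k$ to each neuron. Each $x_i^-$ is the target of $\lfloor K/(2N)\rfloor$ neurons, and $o$ is the target of the rest. Consider the box of unit weights with $|w_k-\hat t_k|\le as$ for all $k$. In this box, (4) gives $\kappa_k(x)=\exp(-B|x-t_k|^2/2\pm3Bs)$ for $|x|\le1$.

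Write $\approx$ and $\lesssim$ for relations that hold up to a factor $\lambda^{-1/10}$. The average $Z=\frac1K\sum_k\kappa_k$ satisfies $Z(x_i^+)\approx1/(\lambda N)$ and $Z(x_i^-)\approx1/N$. Since $Ky_k=\kappa_k/Z$, there are two cases.

- If $t_k=x_i^-$, then $Ky_k(x_i^-)\approx N$ and $Ky_k(x_i^+)\lesssim\lambda^5N$. At every other point, $Ky_k\lesssim1/N$.
- If $t_k=o$, then $Ky_k(x_i^+)\approx1$ and $Ky_k(x_i^-)\approx\lambda^5$ for all $i$.

In the first case, the law of $x$ given $k$ concentrates on $t_k$. In the second, it is spread over the positive points, with mass at most $\lambda^4$ on each. In both cases $|\mathbb E[x\mid k]-t_k|\le\lambda$.

By (4) and (5), the normalized conditional mean of $\hat x$ is then within $as/2$ of $\hat t_k$. The flow (3) turns $w_k$ towards this vector, so it points strictly inwards on every face of the box. A maximizer of $F$ on the box is therefore interior, and it is a stable equilibrium. There, neurons with target $o$ have label $+$ and all others have label $-$.

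The neurons with target $x_i^-$ receive at least $3/4$ of the response to $x_i^-$, so their total usage is at least $3/(8N)$. Since $\mathbb P(k\notin S)\le\tau$, for all but $4\tau N$ indices $i$ those that lie in $S$ have total usage at least $1/(8N)$. For such an $i$, put $x'=x_i^++6R^2(0,e_i)$. Then
$$|x'-o|^2-|x'-x_i^-|^2=2\rho_-(\rho_++6R^2)-\rho_-^2-4R^2\ge\tfrac14+0.9R^2 .$$
So at $x'$, the kernel of each of these neurons exceeds that of every positive neuron by a factor of more than $8N$. Both readouts return $-$. ∎

## 4 Discussion

The robustness of SoftHebb has two sources. Soft competition makes every live neuron resemble the inputs it responds to, under every filter bank. At a quiet setting, the part of the input that the layer has not learned is also of no use to an attacker. A successful attack must then travel about half-way to another prototype, and that prototype looks like a real object. Robustness, deflection and interpolation all follow from inequality (7). Because labels never shape the layer, one training run serves every task and every radius.

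The results have limitations. They concern Euclidean attacks and inputs with a tonic coordinate, whereas Moraitis et al. (2021) used per-pixel perturbations of normalized images. The constants are far too large to predict behaviour at 2000 neurons, and we report no experiments. Theorem 2.6 gives no convergence rate. Theorem 2.7 gives one, but it relies on imprinting and on the bias rule, and its proof shows only that the competitive weight updates do no harm.

The main question left open is whether rule (1), started from data-independent weights, achieves the same robustness with polynomial width and time. The analysis also suggests an experiment that needs no labels to set up: robustness should be highest where the quantization error is flat as a function of temperature, and may drop where that error falls quickly.
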